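# Inverting Corruptions of Supervised Learning Problems: A Dichotomy and Its Exact Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

In the taxonomy of Iacovissi, Lu and Williamson, a one-step corruption redraws the attribute and the label independently, given the clean example. Their loss corrections assume that the Bayesian inverse of the corruption, the cleaning kernel, is again one-step. We ask how many steps it really takes to undo one step, and answer for all seven types in the taxonomy, with $n$ attribute values and $k$ labels.

First, for five types, two steps always suffice. Second, for the other two types, no number of steps suffices in general, even approximately, unless the intermediate attribute space is enlarged. As $n\to\infty$, the necessary and sufficient enlargement factor is exactly $2k/(k+1)$. The same factor suffices for every joint corruption, so the inverse of a single step can need as much room as an arbitrary Markov kernel. Third, for an enlargement factor $c$ above this threshold, the worst-case number of steps is $\Theta(1+k/c^2)$. One explicit corruption attains both lower bounds, and both carry over to the corrected 0–1 loss.

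**Keywords:** Markov kernels, Markovian corruption, Bayesian inverse, multi-step corruption, loss correction

## 1. Introduction

A description of how data were corrupted is most useful when it can be run backwards. Iacovissi, Lu and Williamson (2026) describe corruptions by Markov kernels on the data space $X\times Y$. Their elementary objects are the *one-step* corruptions $\tau\otimes\lambda$, where $\tau$ produces the new attribute and $\lambda$ the new label. These fall into seven types, according to the variables that $\tau$ and $\lambda$ read. More elaborate corruptions are built by chaining them.

Mitigation in that framework goes through the Bayesian inverse $\kappa^\dagger$ of the corruption $\kappa$. The authors observe that inversion does not distribute over $\otimes$, and they derive their correction formulas under the assumption that $\kappa^\dagger$ is one-step (their Section 5.2). This assumption can fail on a four-point data space. The natural repair is to use several steps, which raises a question.

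> *Can a one-step corruption be undone by a chain of one-step corruptions, and at what cost?*

Work on inverting Bayesian networks represents a posterior by adding dependencies between its coordinates (Webb et al., 2018; van Oostrum et al., 2022). A one-step kernel forbids exactly these dependencies, so the only available resources are more steps and a larger intermediate space. Constructions using these resources are known in neighbouring models (Merkh and Montúfar, 2019; Owen et al., 2019). We are not aware of an earlier treatment of the question above. Appendix A gives a fuller comparison.

### 1.1 Approach and Contributions

Let $|X|=n$ and $|Y|=k\le n$. The *length* of a chain is its number of steps, and its *width* is the number of attribute values available between steps. Table 1 summarizes the results.

**Table 1.** Worst-case cost of the cleaning kernel. The last two rows are asymptotic in $n$, and their lengths refer to width $cn$ with $c>2k/(k+1)$.

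| $\tau$ reads | $\lambda$ reads | Width | Length |
|---|---|---|---|
| $X$ | $Y$ | $n$ | $\le 2$ |
| $X\times Y$ | $Y$ | $n$ | $\le 2$ |
| $X$ | $X\times Y$ | $n$ | $\le 2$ |
| $Y$ | $X$ | $n$ | $\le 2$ |
| $Y$ | $X\times Y$ | $n$ | $\le 2$ |
| $X\times Y$ | $X$ | $\frac{2k}{k+1}\,n$ | $\Theta(1+k/c^2)$ |
| $X\times Y$ | $X\times Y$ | $\frac{2k}{k+1}\,n$ | $\Theta(1+k/c^2)$ |

**C1 A Dichotomy of Corruption Types.** Cleaning can be difficult only when the attribute corruption reads both variables and the label corruption reads the attribute. Every other type is inverted in two steps on the original data space (Proposition 4).

**C2 The Exact Cost of the Difficult Types.** Every joint kernel is a chain of width $\lceil 2kn/(k+1)\rceil$ (Theorem 5). Our main result is that the cleaning kernel of an explicit one-step corruption stays at a constant distance from all chains with any smaller enlargement factor, whatever their length (Theorem 6). The same kernel shows that the length of our construction is optimal up to an absolute constant.

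**C3 Consequences for Mitigation.** At the threshold width, iterating the one-step correction formulas handles every corruption. With a smaller factor, iteration can fail to approximate even the corrected 0–1 loss (Corollary 12).

## 2. Technical Background

### 2.1 One-Step Corruptions and Cleaning Kernels

Throughout, $Y=\{1,\dots,k\}$, $|X|=n\ge k\ge2$, and $Z=X\times Y$. A Markov kernel $\kappa\colon S\rightsquigarrow S'$ between finite sets assigns a distribution $\kappa(s,\cdot)$ on $S'$ to each $s\in S$. Composition $\circ$ is read from left to right. Kernels act on functions by $\kappa f(s)=\sum_{s'}\kappa(s,s')f(s')$.

A kernel with values in a product $W\times Y$ is **one-step** if it has the form
$$(\tau\otimes\lambda)\big(s,(w,y)\big)=\tau(s,w)\,\lambda(s,y).$$
We allow all such superpositions and impose no indecomposability condition on the factors. On $Z$, the **type** of a one-step kernel records the variables that its factors may read. For instance, type $(XY;X)$ means $\tau\colon X\times Y\rightsquigarrow X$ and $\lambda\colon X\rightsquigarrow Y$. Table 1 lists the seven types in Figure 2 of Iacovissi et al. (2026).

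**Definition 1.** Let $P$ be a clean distribution on $Z$, let $\kappa\colon Z\rightsquigarrow Z$, and put $\tilde P=P\circ\kappa$. A **cleaning kernel** is a kernel $\kappa^\dagger$ satisfying
$$\tilde P(\tilde z)\,\kappa^\dagger(\tilde z,z)=P(z)\,\kappa(z,\tilde z).$$
It is unique on the support of $\tilde P$. With $\mathrm{TV}$ denoting total variation distance, the **error** of a kernel $\gamma$ is
$$d(\gamma,\kappa^\dagger)=\sum_{\tilde z}\tilde P(\tilde z)\,\mathrm{TV}\big(\gamma(\tilde z,\cdot),\kappa^\dagger(\tilde z,\cdot)\big).$$

### 2.2 Chains

Following the multi-step corruptions of Iacovissi et al. (2026, Section 3.2.1), we let a chain pass through latent attribute spaces.

**Definition 2.** Let $m\ge n$ and $T\ge1$. A **chain** of width $m$ and length $T$ is a composition $\gamma_1\circ\dots\circ\gamma_T$ of one-step kernels
$$\gamma_t\colon W_{t-1}\times Y\rightsquigarrow W_t\times Y,\qquad W_0=W_T=X,\quad |W_t|\le m.$$

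We picture $W_t\times Y$ as a grid of *states*, with one *row* for each label and one *column* for each attribute value. A distribution supported in a single row or a single column is a product.

**Remark 3.** Every kernel on $Z$ is a chain of width $kn$ and length two: sample the whole output into the attribute, then decode it deterministically. For an infinite standard Borel space $X$, this needs no enlargement, because $X\times Y$ is Borel isomorphic to $X$. Our question therefore concerns attributes of finite precision.

## 3. A Typology of Cleaning Kernels

### 3.1 Five Types Are Inverted in Two Steps

One step is already too few for the simplest type. Let $X=Y=\{1,2\}$, let $P$ be uniform on the diagonal, and flip each coordinate independently with probability $1/4$. Every posterior has the diagonal as its support, so none is a product.

**Proposition 4.** *Let $\kappa$ have one of the first five types in Table 1. For every $P$, it has a cleaning kernel that is a chain of width $n$ and length two.*

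**Proof.** Let $(\mathsf X,\mathsf Y)$ be the clean example and $(\tilde{\mathsf X},\tilde{\mathsf Y})$ the corrupted one. Each of the five types is contained in $(XY;Y)$, $(X;XY)$ or $(Y;XY)$. Fix an injection $\iota\colon Y\to X$ and put, respectively,
$$\mathsf M=(\tilde{\mathsf X},\mathsf Y),\qquad \mathsf M=(\mathsf X,\tilde{\mathsf Y}),\qquad \mathsf M=(\iota(\mathsf Y),\tilde{\mathsf Y}).$$
In each case the clean and corrupted examples are conditionally independent given $\mathsf M$. We can therefore clean by drawing $\mathsf M$ given the corrupted example, and then drawing the clean example given $\mathsf M$. In each of these steps, one coordinate of the output is a function of the input. Both kernels are thus one-step. ∎

### 3.2 A Factorization of Every Joint Kernel

**Theorem 5.** *Let $m\ge 2kn/(k+1)$ and $p=\lceil kn/m\rceil$. Every kernel $\kappa\colon Z\rightsquigarrow Z$ is a chain of width $m$ and*

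1. *length at most $18k+2$;*
2. *length at most $\lceil p^2/(k-2p)\rceil+3$, provided $3p\le k$.*

*In particular, length $O(1+kn^2/m^2)$ always suffices, with an absolute constant.*

**Proof of part 1.** By Remark 3 we may assume $m<kn$. Also $m\ge2$.

Call a kernel into a set $S$ with $|S|\le km$ *blocked* if $S$ has $k$ disjoint subsets of size at most $m$, such that each distribution of the kernel is a point mass or is supported in one of these subsets. Place the subsets in different rows of the grid, and the other elements of $S$ in the remaining cells. This turns a blocked kernel into a one-step kernel, however its domain was placed. It therefore suffices to compose blocked kernels and decode deterministically at the end.

Let $A$ and $B$ be disjoint, with $|A|+|B|\le km$. A *transfer* fixes $B$, moves each $a\in A$ to each $b\in B$ with a prescribed probability, and otherwise leaves $a$ in place.

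Every transfer is a composition of $9k$ blocked kernels. To see this, split each of $A$ and $B$ into $3k$ possibly empty groups of size at most $\lfloor m/2\rfloor$. The $9k^2$ pairs of groups split into $3k$ perfect matchings, and hence into $9k$ rounds of $k$ disjoint pairs. In each round, perform the moves within its pairs, with probabilities conditioned on not having moved earlier.

Now let $A$ and $B$ be disjoint copies of $Z$, representing the input and the output of $\kappa$. Choose $A_1\subset A$ and $B_1\subset B$ of size $m$. The hypothesis says that $2kn-m\le km$, so each of the following phases fits in the grid.

- On $A\sqcup(B\setminus B_1)$, transfer $a$ to $b$ with probability $\kappa(a,b)$. The point $a$ stays with probability $\kappa(a,B_1)$.
- Pass to $(A\setminus A_1)\sqcup B$ by moving each $a\in A_1$ according to $\kappa(a,\cdot\mid B_1)$ and fixing everything else. This is one blocked kernel, with $B_1$ as its only nonempty block.
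- Transfer each $a\in A\setminus A_1$ according to $\kappa(a,\cdot\mid B_1)$.

Conditional distributions on null events are chosen arbitrarily. The composition is $\kappa$, and its length including the decoding is $9k+1+9k+1$. ∎

The remaining assertions are proved in Appendix B.

### 3.3 Two Types Are as Difficult as Arbitrary Kernels

Let $q$ be the largest prime with $q^2\le n$, and take $n$ large enough that $q>k$. Identify a subset $X_0\subseteq X$ with $\mathbb F_q^2$, and fix a map $\phi\colon X\to X_0$ that is the identity on $X_0$. Regard the labels as nonzero elements of $\mathbb F_q$.

For a clean example $(x,y)$ with $\phi(x)=(x_1,x_2)$, the corruption $\kappa_n$ independently draws
$$\tilde x=(x_1+u,\ x_2+yu^2),\quad u\sim\mathrm{Unif}(\mathbb F_q\setminus\{0\}),\qquad\quad \tilde y\sim 1+\mathrm{Bin}(k-1,\ x_1/q).$$
In the binomial parameter, $x_1$ is read as an integer in $\{0,\dots,q-1\}$. Thus $\kappa_n$ combines label-dependent additive attribute noise with instance-dependent label noise. It has type $(XY;X)$, and hence also type $(XY;XY)$.

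**Theorem 6.** *Fix $k\ge2$ and $c,K\ge1$. There are $\varepsilon>0$ and $n_0$ with the following property. Let $n\ge n_0$, and let $P$ be any clean distribution with $1/K\le kn\,P(z)\le K$ for all $z$. If a chain $\gamma$ of width $\lfloor cn\rfloor$ and length $T$ satisfies $d(\gamma,\kappa_n^\dagger)\le\varepsilon$, then*
$$c\ \ge\ \frac{2k}{k+1}\qquad\text{and}\qquad T\ \ge\ \frac{k}{c^2}.$$

Combining the two theorems completes Table 1.

**Corollary 7.** *Fix $k$ and either type $(XY;X)$ or type $(XY;XY)$. The least width at which every corruption of that type, for every $P$, has a chain as a cleaning kernel is*
$$\Big(\frac{2k}{k+1}+o(1)\Big)\,n.$$
*For fixed $c>2k/(k+1)$ and all large $n$, the worst-case length at width $\lfloor cn\rfloor$ is $\Theta(1+k/c^2)$, with absolute constants.*

For binary classification the threshold factor is $4/3$. When $1\ll c\ll\sqrt k$, part 2 of Theorem 5 gives length $(1+o(1))k/c^2$, so the leading constant in the length bound is also sharp.

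## 4. The Cost of Cleaning: Proof of Theorem 6

The threshold has a simple explanation. Each state of an accurate chain either remembers a corrupted attribute or has committed to a clean example. As long as a positive fraction of the clean examples have no state, about $kn$ remembering states are needed. The chain must eventually make room for all clean examples, and in the decisive step it can gain only about one row. This suggests $km+m\ge2kn$. The proof must also exclude gains from duplicating states and spreading transitions over several rows.

### 4.1 Preliminary Properties

Suppose the theorem fails. Then there is a sequence $n\to\infty$, with distributions $P$ as in the theorem and chains $\gamma$ of width $m=\lfloor cn\rfloor$, such that $d(\gamma,\kappa_n^\dagger)\to0$ and one of the two conclusions fails throughout. All limits refer to this sequence or its subsequences. No bound on $T$ is assumed.

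Put $N=kq^2$. The prime number theorem gives $q^2/n\to1$, so $m/N\to c/k$.

Call $\mathcal I=X_0$ the set of *inputs* and $\mathcal O=X_0\times Y$ the set of *outputs*. These are the corrupted attributes and the clean examples, and $|\mathcal O|=N$. Join $i\in\mathcal I$ to $(x,y)\in\mathcal O$ if $i-x=(u,yu^2)$ for some $u\ne0$. The resulting edge set $E$ has $N(q-1)$ elements.

Let $\mu$ be the joint law of the corrupted attribute and the clean example, conditioned on the latter lying in $\mathcal O$. This event has probability $1-o(1)$. The measure $\mu$ is supported on $E$ and is within a factor $K^2$ of the uniform measure there. Let $\lambda_o\in\mathbb R^k$ be the law of the corrupted label given the clean example $o$.

Run the chain from $Z_0=(I,J)\sim\tilde P$, obtaining a path $Z_0,\dots,Z_T$. Let $O\in\mathcal O$ be obtained from $Z_T$ by applying $\phi$ to its attribute. Since $d(\gamma,\kappa_n^\dagger)\to0$,
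$$\sum_{i,j,o}\big|\mathbb P(I=i,J=j,O=o)-\mu(i,o)\lambda_o(j)\big|\to0.\tag{1}$$
Because $|E|$ has order $n^{3/2}$, it follows that
$$\mathbb P\big((I,O)\in E\setminus F\big)\to1\quad\text{uniformly over sets $F$ of $O(n)$ pairs.}\tag{2}$$

We use three properties of the construction, verified in Appendix B.

**Lemma 8.**

1. *Two distinct inputs have at most $k$ common neighbours. Two distinct outputs have at most two.*
2. *If $A\subseteq\mathcal I$, $B\subseteq\mathcal O$ and $\mu(A\times B)\to0$, then $|A||B|=o(n^2)$.*
3. *If $\rho\to0$ and the vectors $\xi_i\in\mathbb R^k$ satisfy $\|\xi_i\|_\infty=1$, then $\mu\{(i,o):|\langle\xi_i,\lambda_o\rangle|\le\rho\}\to0$.*

### 4.2 The Structure of an Accurate Chain

States at different times are regarded as distinct.

**Lemma 9 (Tags).** *Each state $s$ can be given a tag $v(s)\in\mathcal I\sqcup\mathcal O$ such that*
$$\max_{0\le t\le T}\ \mathbb P\big(v(Z_t)\notin\{I,O\}\big)\to0.$$
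*We may take $v(x,y)=\phi(x)$ at time $0$ and $v(x,y)=(\phi(x),y)$ at time $T$.*

**Proof.** The tags at times $0$ and $T$ never fail. Tag intermediate states of probability zero arbitrarily. For any other intermediate state $s$, the Markov property makes $I$ and $O$ independent given $Z_t=s$. Call their conditional laws $\pi_1$ and $\pi_2$.

Let $A_s$ consist of the two inputs heaviest under $\pi_1$, and let $B_s$ consist of the $k$ outputs heaviest under $\pi_2$. Put $F_s=A_s\times B_s$. We choose the tag so that
$$\mathbb P\big(v(s)\notin\{I,O\}\mid Z_t=s\big)\le4\,\mathbb P\big((I,O)\notin E\setminus F_s\mid Z_t=s\big).\tag{3}$$
If $\pi_1(A_s)$ and $\pi_2(B_s)$ are both at least $1/2$, the right side is at least one and any tag works.

Suppose $\pi_2(B_s)<1/2$. By Lemma 8(1), the common neighbourhood of any two inputs has $\pi_2$-mass below $1/2$. At most one input therefore has a neighbourhood of mass at least $3/4$. Use it as the tag, or use any input if there is none. Every other input forms a non-edge with $O$ with probability at least $1/4$, which proves (3). The case $\pi_1(A_s)<1/2$ is symmetric and gives an output tag.

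At any one time, the union of the sets $F_s$ has at most $2k^2m$ pairs. Average (3) and apply (2). ∎

Let $S$ be a set of input-tagged states, possibly at different times. The path *meets* $S$ if it visits a state of $S$ whose tag is $I$. There are only $N/k$ inputs, but the corrupted label forces almost every one of them to use $k$ states.

**Lemma 10 (Cuts).** *Let $B\subseteq\mathcal O$ satisfy $\liminf|B|/N>0$. If*
$$\mathbb P(O\in B\text{ and the path does not meet }S)\to0,$$
*then $|S|\ge(1-o(1))N$.*

**Proof.** Let $S_i$ be the set of states in $S$ tagged $i$, and put $A=\{i:|S_i|<k\}$. Define $g_{io}\in\mathbb R^k$ by
$$g_{io}(j)=\mathbb P(I=i,\ J=j,\ O=o,\ \text{the path meets }S).$$
By the Markov property,
$$g_{io}(j)=\sum_{s\in S_i}\mathbb P(I=i,\ J=j,\ s\text{ is the first state of }S_i\text{ visited})\ \mathbb P(O=o\mid s\text{ is visited}).$$
For $i\in A$, the vectors $g_{io}$, $o\in\mathcal O$, thus span a proper subspace of $\mathbb R^k$. Choose $\xi_i$ orthogonal to it, with $\|\xi_i\|_\infty=1$. By (1) and the hypothesis,
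$$\sum_{(i,o)\in A\times B}\mu(i,o)\,|\langle\xi_i,\lambda_o\rangle|\ \le\sum_{(i,o)\in A\times B}\|\mu(i,o)\lambda_o-g_{io}\|_1\ \le\ \rho^2$$
for some positive $\rho\to0$.

Markov's inequality and Lemma 8(3) give $\mu(A\times B)\le\rho+o(1)$. Lemma 8(2) then gives $|A|=o(n)$. Hence $|S|\ge k(q^2-|A|)=(1-o(1))N$. ∎

The next lemma is where the one-step form is used. Let $U_t(o)\subseteq Y$ be the set of rows that contain a state tagged $o$ at time $t$.

**Lemma 11 (Rows).** *Each input-tagged state $s$ can be given a nonempty set $V(s)\subseteq Y$ such that the following hold with probability $1-o(1)$, uniformly in $t<T$.*

1. *Both $v(Z_t)$ and $v(Z_{t+1})$ belong to $\{I,O\}$.*
2. *If $v(Z_t)=I$, then the row of $Z_{t+1}$ belongs to $V(Z_t)$.*
3. *If $v(Z_t)=I$ and $v(Z_{t+1})=O$, then $V(Z_t)\subseteq U_{t+1}(O)$.*

**Proof.** Consider the grid at time $t+1$. Let $F$ be the set of edges $(i,o)$ for which some column contains a state tagged $o$ together with either a state tagged $i$ or a state tagged by another neighbour of $i$. By Lemma 8(1), each ordered pair of states in a column accounts for at most two such edges. Hence $|F|\le2k^2m$.

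Call a state at time $t+1$ *admissible for $i$* if its tag is $i$, or is an output $o$ with $(i,o)\in E\setminus F$. The definition of $F$ gives the following property.

> (∗) If a state tagged $o$ is admissible for $i$, then every state in its column that is admissible for $i$ is tagged $o$.

By Lemma 9 and (2), there is a positive $\delta\to0$, independent of $t$, such that assertion 1 and $(I,O)\in E\setminus F$ hold together with probability at least $1-\delta$.

For an input-tagged state $s$ at time $t$, write its transition as $\tau_s\otimes\lambda_s$. Let $e_s$ be the probability that this transition reaches a state not admissible for $v(s)$. Summing over such states gives
$$\sum_s\mathbb P(Z_t=s)\,e_s\le\delta.$$

Set $V(s)=\{y:\lambda_s(y)\ge\sqrt\delta\}$, which is nonempty for large $n$. Assertion 2 fails with probability at most $k\sqrt\delta$.

Call a column $w$ *bad for $s$* if $(w,y)$ is not admissible for $v(s)$ for some $y\in V(s)$. The row and column are drawn independently, so the bad columns have $\tau_s$-mass at most $e_s/\sqrt\delta$. The probability that $Z_t$ is input-tagged and enters a bad column is therefore at most $\sqrt\delta$. Outside this event, (∗) gives assertion 3. ∎

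### 4.3 The Width Bound

Put $a=2-c$ and $\nu=c/k$. Suppose that $c<2k/(k+1)$, which is equivalent to
$$a>\nu.$$

**The decisive step.** Let $B_t$ be the set of outputs that tag no state at time $t$. The number of input-tagged states at that time is at most
$$km-(N-|B_t|)=(1-a+o(1))N+|B_t|.\tag{4}$$
By Lemma 9, the probability that $O\in B_t$ and the path does not meet these states tends to zero. Lemma 10 and (4) show that, for any choice of times, every limit point of $|B_t|/N$ is either zero or at least $a$.

We have $B_0=\mathcal O$ and $B_T=\emptyset$. Let $t$ be the last time with $|B_t|\ge aN/2$. Then $t<T$, $\liminf|B_t|/N\ge a$ and $|B_{t+1}|=o(N)$.

Pass to a subsequence along which the following finitely many counts, divided by $N$, converge:

- the outputs $o\in B_t$ with $U_{t+1}(o)=U$, with limit $b_U$;
- the input-tagged states $s$ at time $t$ with $V(s)=V$, with limit $w_V$;
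- the input-tagged states in row $y$ at time $t+1$, with limit $w'_y$.

Call $U$ *active* if $b_U>0$. The empty set is not active, because $|B_{t+1}|=o(N)$. Put
$$b=\sum_Ub_U\ge a,\qquad\beta_y=\sum_{U\ni y}b_U.$$
Write $\beta(C)$ and $w'(C)$ for the corresponding sums over $y\in C$.

**Two inequalities.** Counting states gives
$$\sum_Vw_V\le1+b-a,\qquad w'_y+\beta_y\le\nu,\qquad w'(Y)+\beta(Y)+(1-b)\le2-a.\tag{5}$$
The first inequality is (4), and the second is the capacity of one row. The third is the capacity of the grid at time $t+1$, when almost every output outside $B_t$ also tags a state.

Fix an active $U$ and any $C\subseteq Y$. Let $S$ consist of

- the input-tagged states $s$ at time $t$ with $V(s)\subseteq U$ or $V(s)\not\subseteq C$;
- the input-tagged states at time $t+1$ whose row lies in $C$.

Suppose that $O\in B_t$, that $U_{t+1}(O)=U$, and that the assertions of Lemma 11 hold. Then $v(Z_t)=I$. If $Z_t\notin S$, then $V(Z_t)\not\subseteq U$ forces $v(Z_{t+1})=I$, and $V(Z_t)\subseteq C$ forces $Z_{t+1}\in S$. In either case the path meets $S$. Lemma 10 yields
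$$w'(C)+\sum_Vw_V-\sum_{V\subseteq C,\ V\not\subseteq U}w_V\ \ge\ 1.$$

Taking $C=Y$ and using the third inequality of (5), we obtain
$$\sum_{V\subseteq U}w_V\ \ge\ a+\beta(Y)-b.\tag{6}$$
For general $C$, the first two inequalities of (5) give
$$\sum_{V\subseteq C,\ V\not\subseteq U}w_V\ \le\ |C|\nu-\beta(C)+b-a.\tag{7}$$
Both hold for every active $U$. We show that they are incompatible with $\beta_y\le\nu<a\le b$.

**Case 1: some singleton is active.** Let $R=\{y:\{y\}\text{ is active}\}$ and $b_*=\sum_{y\in R}b_{\{y\}}$. Since $\beta(Y)=\sum_U|U|\,b_U\ge2b-b_*$, inequality (6) gives
$$w_{\{y\}}\ge a+b-b_*\qquad(y\in R).$$

If $|R|\ge2$, let $U$ be an active singleton. If $R=\{y\}$, let $U$ be an active set not containing $y$, which exists because $\beta_y<b$. In both cases $C=R\setminus U$ is nonempty and omits at most one element of $R$. Hence $\beta(C)\ge b_*-\nu$, and (7) gives
$$|C|(a+b-b_*)\le(|C|+1)\nu+b-b_*-a.$$
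Equivalently,
$$(|C|+1)(a-\nu)+(|C|-1)(b-b_*)\le0.$$
The first term is positive and the second is nonnegative, a contradiction.

**Case 2: no singleton is active.** Let $U_0=\{y_1,\dots,y_r\}$ be an active set of minimum size $r\ge2$. Order it so that the numbers $p_l=\beta_{y_l}/b$ are nonincreasing. Note that $p_1<1$. Put
$$C_l=\{y_1,\dots,y_l\},\qquad D_l=\sum_{V:\ y_l\in V\subseteq C_l}w_V.$$

Take $C=C_j$ in (7) and average over active $U$ with weights $b_U/b$. A set $V$ containing $y_l$ is not contained in $U$ whenever $y_l\notin U$, and these $U$ have total weight $1-p_l$. Thus
$$\sum_{l\le j}(1-p_l)D_l\le\sum_{l\le j}(\nu-p_lb)+b-a.$$
Since $b-\nu\ge b-a\ge0$, it follows that
$$\sigma_j:=\sum_{l\le j}(1-p_l)(D_l-\nu)\ \le\ b-a-(b-\nu)\sum_{l\le j}p_l\ \le\ (1-p_1)(b-a).$$

The weights $\omega_l=1/(1-p_l)$ are nonincreasing. With $\omega_{r+1}=0$, summation by parts gives
$$\sum_{l\le r}(D_l-\nu)=\sum_{j\le r}(\omega_j-\omega_{j+1})\,\sigma_j\le b-a.$$

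On the other hand, $\beta(Y)\ge rb$ by the minimality of $r$. Applying (6) to $U_0$ gives $\sum_lD_l\ge a+(r-1)b$. Together these imply
$$2a+(r-2)b\le r\nu,$$
which contradicts $b\ge a>\nu$. Therefore $c\ge2k/(k+1)$.

### 4.4 The Length Bound

Suppose instead that $T<k/c^2$, and pass to a subsequence on which $T$ is constant. For an output $o$, let $S(o)$ be the set of input-tagged states $s$, over all times $t<T$, with $V(s)\subseteq U_{t+1}(o)$.

With probability $1-o(1)$, the assertions of Lemma 11 hold at all $T$ steps. The tag along the path begins at $I$ and ends at $O$, so at some step it changes from $I$ to $O$. At that step the path meets $S(O)$.

The set $S(o)$ depends only on $(U_1(o),\dots,U_T(o))$. This tuple partitions $\mathcal O$ into at most $2^{kT}$ classes, whose densities we may assume to converge. Applying Lemma 10 to each class of positive limiting density gives
$$\sum_o|S(o)|\ge(1-o(1))N^2.$$

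Conversely, a state $s$ at time $t$ belongs to $S(o)$ for at most $m$ outputs. Indeed, fix $y\in V(s)$; every such output tags a state in row $y$ at time $t+1$. There are at most $Tkm$ states before time $T$, so the sum is at most $Tkm^2$. Since $m/N\to c/k$, we get $T\ge k/c^2$, a contradiction. This completes the proof of Theorem 6. ∎

## 5. Consequences for Loss Correction

For a loss $\ell$ and a model $h$, write $(\ell\circ h)(x,y)=\ell(h(x),y)$. Generalized corruption-corrected learning (Iacovissi et al., 2026, Section 5.2.3) requires the corrected loss to satisfy
$$\tilde\ell(h,\tilde z)=\kappa^\dagger(\ell\circ h)(\tilde z)\qquad\text{for all }h\text{ and }\tilde z.\tag{8}$$

When $\kappa^\dagger=\tau\otimes\lambda$, their formulas evaluate (8) by averaging separately over the label and the attribute. For a chain, these formulas can be iterated, since
$$(\gamma_1\circ\dots\circ\gamma_T)f=\gamma_1\big(\cdots(\gamma_Tf)\big).$$
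Proposition 4 thus gives (8) on the support of $\tilde P$ in two iterations for five types. Theorem 5 gives it for every joint corruption, with no assumption on $\kappa^\dagger$.

A particular loss might conceivably detect too little of a kernel for the lower bounds to apply. For the 0–1 loss, they apply in full.

**Corollary 12.** *In the setting of Theorem 6, let $\ell$ be the 0–1 loss. Let $\gamma$ be a chain of width $\lfloor cn\rfloor$ and length $T$, where $c<2k/(k+1)$ or $T<k/c^2$. Then*
$$\mathbb E_{\tilde z\sim\tilde P}\ \max_{h\colon X\to Y}\big|\kappa_n^\dagger(\ell\circ h)(\tilde z)-\gamma(\ell\circ h)(\tilde z)\big|\ \ge\ \varepsilon/2.$$

**Proof.** Fix $\tilde z=(\tilde x,\tilde y)$ in the support of $\tilde P$, and write $\pi=\kappa_n^\dagger(\tilde z,\cdot)$ and $\pi'=\gamma(\tilde z,\cdot)$. Given $x$, the equation $\tilde x-\phi(x)=(u,yu^2)$ with $u\ne0$ admits at most one label $y$. Hence $\pi$ is supported on the graph $G$ of some classifier $h_0$.

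Let $\Delta(h)$ be the mass that $\pi-\pi'$ gives to the graph of $h$. Its absolute value is the discrepancy between the two corrected losses. We have $\Delta(h_0)=\pi'(Z\setminus G)$.

Let $h_1$ agree with $h_0$ at those $x$ for which $\pi(x,h_0(x))>\pi'(x,h_0(x))$, and differ from $h_0$ elsewhere. Then
$$\Delta(h_1)\ge\mathrm{TV}(\pi,\pi')-\pi'(Z\setminus G).$$
So one of $\Delta(h_0)$ and $\Delta(h_1)$ is at least $\mathrm{TV}(\pi,\pi')/2$. Average over $\tilde z$ and apply Theorem 6. ∎

The obstruction concerns the pointwise requirement (8). Equality of risks for one known $P$ is weaker, and can be obtained by discarding the observation and resampling from $P$.

## 6. Conclusions

We determined the cost of undoing a one-step corruption by further one-step corruptions.

- Bayesian inversion divides the taxonomy into five types that are undone in two steps and two types that can need as much room as arbitrary kernels.
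- For the latter, the asymptotic cost is $\log_2\frac{2k}{k+1}$ extra bits of attribute precision. No increase in length compensates for a smaller allowance.
- With any fixed enlargement factor, undoing a single step can take $\Omega(k)$ steps. A bounded number of steps requires a factor of order $\sqrt k$.

### 6.1 Limitations and Future Work

The lower bounds fix $k$ and let $n$ grow. They do not identify the second-order term in the width, and their proof gives no explicit value of $\varepsilon$. They are also worst-case over corruptions, although they hold for all clean distributions with density bounded above and below. Finally, width and length measure the size of a representation. The sample cost of estimating a cleaning chain is a separate question.

## Appendix A. Related Paradigms

**Inversion of graphical models.** Webb et al. (2018) and van Oostrum et al. (2022) study which dependencies a recognition network needs in order to represent a posterior. Proposition 4 is an elementary conditional-independence argument of that kind. Theorem 6 allows arbitrarily many new latent variables and depends on the sizes of their alphabets, which graphical criteria do not record.

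**Hidden states.** Owen et al. (2019) show that a stochastic matrix of nonnegative rank $r$ can be implemented, in the limit, by a continuous-time process with $r-1$ hidden states. We take from them the use of transfers between disjoint sets of states. By itself, that idea gives width $2n$ here. The middle phase in Theorem 5 saves one row, and Theorem 6 shows that this saving is asymptotically the best possible.

**Layered stochastic networks.** Sutskever and Hinton (2008) and Merkh and Montúfar (2019) obtain universal approximation by passing probability mass through layers of conditionally independent binary units. The latter also give a family of constructions trading depth against width. Our layers have two units with unrestricted conditional laws. In this model we obtain matching bounds, with the lower bounds attained by the inverse of a single layer.

**Factorization without extra space.** Deterministic maps can always be computed in place, one coordinate at a time (Burckel et al., 2014). Nonnegative and stochastic matrices can be indivisible (Richman and Schneider, 1974; vom Ende and Shahbeigi, 2024). Indivisibility obstructs exact factorization in the original dimension, whereas Theorem 6 tolerates both a constant error and a constant-factor enlargement.

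**Proof techniques.** Lemma 9 uses the rectangle viewpoint on nonnegative factorizations (Yannakakis, 1991). Lemma 8(2) is an expander mixing estimate (Alon and Chung, 1988). Selecting a decisive time is in the tradition of space lower bounds for pebble games (Paul et al., 1977).

## Appendix B. Remaining Proofs

**Proof of Theorem 5, continued.** Assume $3p\le k$. Partition $Z$ into groups $G_1,\dots,G_p$ of size at most $m$, and index the elements of each group by columns. Reserve $p$ source rows and $p$ destination rows. The other $k-2p$ rows are relays.

Split the $p^2$ pairs $(i,j)$ into $L=\lceil p^2/(k-2p)\rceil$ batches, and give the pairs within each batch distinct relay rows. An initial deterministic step places $z\in G_i$ in its column of source row $i$. Then, for $l=1,\dots,L+1$, perform the following transitions simultaneously, with batch $L+1$ empty.

- The source state of $z\in G_i$ moves within its column to the relay row of a pair $(i,j)$ in batch $l$, or stays. It moves with probability $\kappa(z,G_j)$ divided by the probability of not having moved earlier.
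- A relay state entered in the preceding step determines $z$ and $j$. It moves into destination row $j$ according to $\kappa(z,\cdot\mid G_j)$.
- Destination states stay in place.

Each transition is supported in one row or one column, so each step is one-step. A final deterministic decoding gives $\kappa$, with total length $L+3\le3p^2/k+4$.

If $3p>k$, part 1 gives length at most $18k+2\le162p^2/k+2$. For $m<kn$ we have $p\le2kn/m$, so both bounds are $O(1+kn^2/m^2)$. Remark 3 covers $m\ge kn$. ∎

**Proof of Lemma 8.**

(1) Fix distinct inputs $i,i'$ and a label $y$. A common neighbour with that label corresponds to a solution of
$$i-i'=\big(u-u',\ y(u^2-u'^2)\big).$$
Necessarily $u\ne u'$. The equation then determines $u-u'$ and $u+u'$, and hence $u$ and $u'$, because $q$ is odd. There is thus at most one common neighbour for each label.

The neighbours of an output $(x,y)$ lie on the graph of $s\mapsto x_2+y(s-x_1)^2$. Distinct outputs give distinct quadratic polynomials, whose graphs meet in at most two points.

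For (2) and (3), we may replace $\mu$ by the uniform measure on $E$, since the two measures are within a factor $K^2$ of each other.

(2) A quadratic Gauss sum over $\mathbb F_q$ has modulus $\sqrt q$, and a nontrivial linear character sum vanishes. For each $y$, every nontrivial Fourier coefficient of the law of $(u,yu^2)$ therefore has modulus at most $\eta=(\sqrt q+1)/(q-1)$.

Put $B_y=\{x:(x,y)\in B\}$. For uniform $x\in\mathbb F_q^2$, Parseval's identity and the Cauchy–Schwarz inequality give
$$\Big|\mathbb P\big(x\in B_y,\ x+(u,yu^2)\in A\big)-\frac{|A||B_y|}{q^4}\Big|\le\eta.$$
Averaging over $y$ shows that the fraction of edges in $A\times B$ is $|A||B|/(kq^4)+o(1)$.

(3) For a uniformly chosen edge at a fixed input, $x_1$ is uniform on $q-1$ values. Moreover $\langle\xi,\lambda_o\rangle=f_\xi(x_1/q)$, where
$$f_\xi(\theta)=\sum_{j=1}^k\xi(j)\binom{k-1}{j-1}\theta^{j-1}(1-\theta)^{k-j}.$$
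It suffices to show that only $o(q)$ values of $x_1$ satisfy $|f_\xi(x_1/q)|\le\rho$, uniformly over $\|\xi\|_\infty=1$.

Otherwise, take a subsequence of counterexamples with $\xi\to\xi^*$. Then $f_\xi\to f_{\xi^*}$ uniformly on $[0,1]$. The limit is a nonzero polynomial, because the Bernstein polynomials are linearly independent. The counted points $x_1/q$ therefore eventually lie in any fixed neighbourhood of its finitely many zeros. Their number is $o(q)$, a contradiction. ∎
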